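# Consistency of the Big Data Bootstrap: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bag of Little Bootstraps (BLB) estimates the quality of an estimator by drawing resamples of size $n$ from subsets of size $b$. Its consistency theorem covers every Hadamard differentiable estimator and every sequence $b\to\infty$. However, that theorem is false as stated: it already fails for the sample median. We give a short proof of a corrected theorem. For a fixed number of subsets, the original hypotheses guarantee consistency if and only if $n/b$ is bounded, and every $b\to\infty$ is allowed if the differentiability is uniform. For a growing number of subsets, uniform integrability suffices, whereas the original finite-mean condition does not. The proof cites no bootstrap limit theorem, uses neither symmetrization nor Poissonization, and removes the original measurability condition on the function class.

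## 1. Introduction

The bootstrap (Efron, 1979) is useful in large part because one consistency theorem covers many estimators. If an estimator is a Hadamard differentiable function of the empirical distribution, indexed by a Donsker class, then resampling recovers its limiting law. Kleiner, Talwalkar, Sarkar and Jordan (2012a) introduced BLB to make resampling affordable on large datasets, and their Theorem 1 asserts the same guarantee however slowly the subsets grow.

Two difficulties arise with this guarantee. The first is that its proof rests on the bootstrap central limit theorem for general empirical processes, which takes considerable machinery to establish. The second is that BLB involves two scales. A subset lies at distance of order $b^{-1/2}$ from the population, while a resample lies at distance of order $n^{-1/2}$ from the subset. Differentiability at the population leaves a remainder $o(b^{-1/2})$, which can exceed the entire fluctuation that BLB is meant to measure.

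Because of the second difficulty, **the theorem cannot be proved at its stated strength**. We disprove it, determine exactly which subset sizes its hypotheses support, and prove the corrected result from the Donsker property and textbook facts about weak convergence. The proof writes a resample as an integral of ordinary i.i.d. sums and bounds those sums with Bonferroni's inequality.

Section 2 fixes notation and records the original claim, and Section 3 reviews earlier work. Section 4 describes the idea of the proof. Section 5 gives the median counterexample and the corrected theorem, and Section 6 shows why the conditions on $b$ and $s$ are needed. The remaining proofs appear in full in the appendix.

## 2. Setting and Notation

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, realized as the coordinates of a product space, and let $\mathbb P_k$ be the empirical distribution of the first $k$. Given a class $\mathcal F$ of square-integrable functions, we regard a distribution $R$ as the element $f\mapsto Rf$ of $\ell^\infty(\mathcal F)$. The estimator is a map $\theta$ into a normed space $\Theta$, defined at least at $P$ and at all empirical distributions.

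We write $Q_n(R)$ for the law of $\sqrt n\,(\theta(\hat R_n)-\theta(R))$, where $\hat R_n$ is the empirical distribution of $n$ draws from $R$. This is the centering and scaling made explicit in Kleiner et al. (2012b, Theorem 1). As they do, we take for granted that the law $Q_n(P)$ is defined, and we disregard Monte Carlo error.

BLB selects $s$ subsets of $\{1,\ldots,n\}$, each of size $b=b(n)\le n$, independently of the data. They are either independent and uniform, or disjoint. With $\mathbb P^{(j)}_{n,b}$ the empirical distribution of subset $j$ and $\xi$ a quality measure, put $\xi_{n,j}=\xi(Q_n(\mathbb P^{(j)}_{n,b}))$. Consistency means

$$
\frac1s\sum_{j=1}^s\xi_{n,j}-\xi(Q_n(P))\xrightarrow{P}0. \tag{1}
$$

The standing assumptions are as follows.

**(A1)** $\mathcal F$ is Donsker: $\mathbb G_k=\sqrt k(\mathbb P_k-P)\rightsquigarrow\mathbb G$, a tight Gaussian element of $\ell^\infty(\mathcal F)$.

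**(A2)** $\theta$ is Hadamard differentiable at $P$ tangentially to a subspace $D_0$, in which, as usual, $\mathbb G$ is understood to take its values. That is, for some continuous linear $\theta':D_0\to\Theta$ and for $R_k\equiv P$,

$$
\frac{\theta(R_k+t_kh_k)-\theta(R_k)}{t_k}\to\theta'(h) \tag{2}
$$

whenever $0<t_k\to0$, $h_k\to h\in D_0$, and the arguments lie in the domain of $\theta$.

**(A3)** $\xi$ maps distributions on $\Theta$ into a normed space and is continuous for the weak topology. We use continuity only at $L$, the law of $\theta'(\mathbb G)$.

Theorem 1 of Kleiner et al. (2012a) assumes (A1)–(A3) and measurability of the classes $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \operatorname{Var}_P(f-g)<\delta^2\}$. It asserts (1) for all $b\to\infty$ and fixed $s$, and also for $s\to\infty$ when $E\|\xi_{n,j}\|<\infty$. We call this the *original claim*.

We say that $\theta$ is *uniformly* Hadamard differentiable at $P$ if (2) holds for every sequence $R_k\to P$. Outer probability and expectation are denoted by $\Pr^*$ and $E^*$, and convergence of nonmeasurable quantities is meant in the outer sense.

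## 3. Related Work

The argument of Kleiner et al. (2012b) has two stages. The first obtains conditional convergence of the resampled empirical process from the theorem of Giné and Zinn (1990), in the version for arbitrary resample sizes (van der Vaart & Wellner, 1996, Theorem 3.6.3). The later analyses of Sengupta et al. (2016) and Lam (2022) rely on that result too. Its proof combines symmetrization, Poissonization, a multiplier inequality, and moment bounds derived from the Hoffmann-Jørgensen inequality.

The second stage invokes the delta method for the bootstrap, and this is the step that fails when $n/b$ is unbounded. We have not found the failure recorded elsewhere. Kambale Musambi et al. (2026) apply BLB to the median and other nonsmooth statistics, but leave the distributional theory open. As for $s\to\infty$, Kleiner et al. (2012b) omit that clause from their theorem and themselves suggest uniform integrability.

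Several ideas in our proof come from earlier work. Decomposing weights into level sets underlies the classical multiplier inequality of Pisier and Fernique (see Giné & Zinn, 1984). The closest result to our Lemma 2 is Theorem 1 of Han and Wellner (2019), from which we take the use of a concave majorant. Obtaining moments from a central limit theorem by splitting a sum into blocks is classical (Ledoux & Talagrand, 1991, Section 10.1), as is the finite-dimensional bootstrap limit (Bickel & Freedman, 1981). Proving conditional convergence with two replicates is due to Hoeffding (1952) and was developed for the bootstrap by Bücher and Kojadinovic (2019). Uniform differentiability is a standard condition for delta methods with a moving center (van der Vaart & Wellner, 1996, Section 3.9; Beutner & Zähle, 2016).

The shortest route that we know how to assemble from this literature combines the results of Han and Wellner with those of Bücher and Kojadinovic. It still passes through symmetrized processes and the Hoffmann-Jørgensen moment bound (van der Vaart & Wellner, 1996, Lemma 2.3.11). Our proof replaces that bound with one application of Bonferroni's inequality and works with the original sums throughout. It needs no maximal inequality and no conditional weak convergence in $\ell^\infty(\mathcal F)$.

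## 4. Level Sets of a Resample

Each subset is an i.i.d. sample of size $b$, so we may study $X_1,\ldots,X_b$. A resample is described by counts $M=(M_1,\ldots,M_b)$, which are uniform multinomial with $n$ trials and independent of the data. Write $\hat{\mathbb P}_n=n^{-1}\sum_iM_i\delta_{X_i}$, and define

$$
v_i=\frac{M_i-n/b}{\sqrt{n/b}},\qquad S_A=\sum_{i\in A}(\delta_{X_i}-P),\qquad S_k=S_{\{1,\ldots,k\}}.
$$

Since $\sum_iv_i=0$, the resampled process $\mathbb H_n=\sqrt n(\hat{\mathbb P}_n-\mathbb P_b)$ satisfies

$$
\mathbb H_n=\frac1{\sqrt b}\sum_{i=1}^bv_i(\delta_{X_i}-P)
=\frac1{\sqrt b}\int_0^\infty\big(S_{\{i:\,v_i>t\}}-S_{\{i:\,v_i<-t\}}\big)\,dt. \tag{3}
$$

Now hold the counts fixed and let the data vary. Each sum under the integral is then an ordinary centered i.i.d. sum, to which the Donsker property applies.

Moreover, the level sets shrink quickly. A binomial variable with mean $\lambda$ has fourth central moment at most $\lambda+3\lambda^2$, so $Ev_i^4\le b/n+3\le4$. By Markov's inequality, $N_t=\#\{i:|v_i|>t\}$ satisfies

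$$
EN_t\le b\,q(t),\qquad q(t)=\min(1,4t^{-4}). \tag{4}
$$

Together, (3) and (4) transfer tightness from $\mathbb G_k$ to $\mathbb H_n$, whatever the ratio $n/b$. That ratio matters only when $\theta$ is applied.

## 5. Statistical Correctness

We first test the original claim on the sample median. Let $P$ be uniform on $[0,1]$, and take

$$
\mathcal F=\{1_{[0,x]}:0\le x\le1\},\qquad \theta(R)=\inf\{x:R[0,x]\ge\tfrac12\},\qquad \xi(Q)=\int\min(|x|,1)\,dQ(x).
$$

All the original hypotheses hold. The class $\mathcal F$ is Donsker, suprema over $\mathcal F_\delta$ reduce to rational endpoints, and $\xi$ is bounded and weakly continuous. For (A2), suppose that $h_k\to h$ uniformly with $h$ continuous. At $x=\frac12+t_ku$, the distribution function $x+t_kh_k(x)$ equals $\frac12+t_k(u+h(\frac12)+o(1))$. Hence $\theta'(h)=-h(\frac12)$ and $L=N(0,\frac14)$, so that $\xi(Q_n(P))\to\xi(L)>0$.

Let $b\to\infty$ through odd values with $b=o(\sqrt n)$. The resample median equals the subset median unless at least half of the draws fall strictly on one side of it. The fraction falling on a given side has mean $\frac12-\frac1{2b}$ and variance at most $\frac1{4n}$. By Chebyshev's inequality, almost surely,

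$$
Q_n(\mathbb P^{(j)}_{n,b})(\{0\})\ge1-\frac{2b^2}{n}.
$$

Thus $0\le\xi_{n,j}\le2b^2/n\to0$ for every $j$, and **(1) fails for every choice of $s$**. A different centering or scaling cannot help, since a law with an atom of mass tending to one cannot approach a nondegenerate normal law.

The claim becomes true once we either keep the two scales comparable or control $\theta$ at nearby centers. No measurability of $\mathcal F_\delta$ is needed (see Appendix A for the proof).

**Theorem 1.** *Assume (A1)–(A3), let $b\to\infty$, and suppose that either*

*(i) $n/b$ is bounded, or*

*(ii) $\theta$ is uniformly Hadamard differentiable at $P$.*

*Then (1) holds for every fixed $s$. It holds for every sequence $s=s(n)$ if the $\xi_{n,1}$ are uniformly integrable, in the sense that*

$$
\lim_{K\to\infty}\limsup_{n\to\infty}E^*\big[\|\xi_{n,1}\|\,1\{\|\xi_{n,1}\|>K\}\big]=0.
$$

Case (ii) permits $b$ to grow arbitrarily slowly. By the mean value theorem, it includes every $\theta(R)=\phi(Rf_1,\ldots,Rf_d)$ with $\phi$ continuously differentiable near $(Pf_1,\ldots,Pf_d)$. Correlations and least squares coefficients are examples, given finite fourth moments and the usual nondegeneracy.

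One can also retain both the original hypotheses and arbitrary subset sizes by using resamples of size $b$. This amounts to the classical bootstrap on each subset, and it gives up BLB's freedom from explicit rescaling.

**Corollary 1.** *Under (A1)–(A3), for every $b\to\infty$ and fixed $s$,*

$$
\frac1s\sum_{j=1}^s\xi(Q_b(\mathbb P^{(j)}_{n,b}))-\xi(Q_n(P))\xrightarrow{P}0.
$$

## 6. Hyperparameter Selection

The median example leaves open whether a moderate growth condition, such as the recommended $b\approx n^{0.7}$, would rescue the original claim. In fact, no condition on $b$ weaker than (i) does so.

**Proposition 1.** *Let $b\to\infty$ be any sequence with $n/b$ unbounded. There exist $P,\mathcal F,\theta,\xi$ satisfying all the original hypotheses, with $\mathcal F$ a single function and $\xi$ bounded, for which (1) fails for every choice of $s$.*

The clause concerning $s\to\infty$ fails for a separate reason: with many subsets, rare and unrepresentative ones can dominate the average.

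**Proposition 2.** *Under the original hypotheses and (ii), statement (1) can fail with $s\to\infty$ and $\sup_nE|\xi_{n,1}|<\infty$, for both independent and disjoint subsets. With independent subsets, it can also fail when both (i) and (ii) hold and $E|\xi_{n,1}|<\infty$ for each $n$.*

Both propositions are proved in Appendix B. They concern what the hypotheses guarantee in general; we do not claim that (i) or (ii) is necessary for a particular estimator.

## 7. Conclusion

BLB's resampled process has the correct limit for every Donsker class and every $b\to\infty$, and this follows from a level-set identity and an elementary tail bound. Hadamard differentiability at $P$ is guaranteed to carry that limit over to the estimator exactly when $b$ is comparable to $n$. For the small subsets that motivate BLB, uniform differentiability restores the guarantee.

## Appendix A. Proof of Consistency

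Besides the strong law, the Lindeberg central limit theorem, and basic properties of outer expectation, we use two general facts (van der Vaart, 1998, Theorems 18.14 and 18.11).

**Convergence criterion.** For a finite partition $\Pi$ of a set $T$, let $\|z\|_\Pi$ be the supremum of $|z(f)-z(g)|$ over pairs $f,g$ in a common cell. Processes $W_n$ converge weakly in $\ell^\infty(T)$ to a tight limit if and only if their finite-dimensional distributions converge and, for all $\varepsilon,\eta>0$, some $\Pi$ satisfies $\limsup_n\Pr^*(\|W_n\|_\Pi\ge\varepsilon)\le\eta$.

**Extended continuous mapping theorem.** Let $W_n\rightsquigarrow W$ in a metric space, with $W$ taking values in a set $D$ and $W_n$ in the domain of a map $\Phi_n$ into another metric space. Suppose that, along every subsequence, $w_n\to w\in D$ implies $\Phi_n(w_n)\to\Phi(w)$, where $\Phi$ is continuous on $D$. Then $\Phi_n(W_n)\rightsquigarrow\Phi(W)$.

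### A.1. The resampled process

**Lemma 1.** *Let $\|\cdot\|$ be a seminorm on $\ell^\infty(\mathcal F)$ and let $a>0$. If $\Pr^*(\|S_k\|>a\sqrt k)\le\frac15$ for all $k\ge k_0\ge1$, then $E^*\|S_k\|\le4a\sqrt k+8a\sqrt{k_0}$ for all $k$.*

*Proof.* Fix $k\ge k_0$ and $t>0$, and put $u=at\sqrt k$ and $p=\Pr^*(\|S_k\|>2u)$. We claim that $p\le t^{-2}$. If not, $m=\lfloor1/p\rfloor$ satisfies $1\le m\le t^2$ and $\frac12\le mp\le1$. Split $S_{mk}=Y_1+\cdots+Y_m$ into blocks of length $k$, and consider the events

$$
A_j=\{\|Y_j\|>2u\},\qquad B_j=\{\|S_{mk}-Y_j\|>u\},\qquad B=\{\|S_{mk}\|>u\}.
$$

If they are not measurable, replace them by their minimal measurable covers. On a product space, these can be chosen to depend on the same coordinates as the events (van der Vaart & Wellner, 1996, Section 1.2).

Each $A_j$ has probability $p$, is independent of $B_j$, and is independent of every other $A_i$. Since $u\ge a\sqrt{mk}$, both $B$ and $B_j$ have probability at most $\frac15$ (for $m=1$, $B_1$ is empty). By the triangle inequality, $A_j\setminus B_j\subset B$ up to a null set. Bonferroni's inequality now gives

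$$
\frac15\ge\Pr(B)\ge\sum_j\Pr(A_j\setminus B_j)-\sum_{i<j}\Pr(A_i\cap A_j)
\ge\frac45mp-\frac12(mp)^2\ge\frac{11}{40}.
$$

This contradiction proves the claim. Integrating it,

$$
E^*\|S_k\|\le2a\sqrt k\int_0^\infty\min(1,t^{-2})\,dt=4a\sqrt k\qquad(k\ge k_0).
$$

For general $k$, write $S_k$ as $S_{k+k_0}$ minus a block of length $k_0$. ∎

**Lemma 2.** *Under the hypothesis of Lemma 1, if $b\to\infty$, then $\limsup_nE^*\|\mathbb H_n\|\le24a$.*

*Proof.* Put $C=8a\sqrt{k_0}$ and $\psi(x)=4ax^{1/2}+Cx^{1/3}$. This function is increasing and concave, and Lemma 1 gives $E^*\|S_A\|\le\psi(|A|)$ for every fixed finite set $A$, including the empty set.

The counts take finitely many values, and for each value the integral in (3) is a finite sum. Take expectations over the data and then over the counts, and apply Jensen's inequality and (4):

$$
E^*\|\mathbb H_n\|\le\frac2{\sqrt b}\int_0^\infty E\psi(N_t)\,dt
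\le\frac2{\sqrt b}\int_0^\infty\psi(bq(t))\,dt
=16\sqrt2\,a+8\sqrt2\,Cb^{-1/6}.
$$

The last step uses $\int_0^\infty q^{1/2}=2\sqrt2$ and $\int_0^\infty q^{1/3}=4\sqrt2$. ∎

Let $\mathbb H_n'$ be formed from the same data as $\mathbb H_n$, using an independent copy $M'$ of the counts.

**Lemma 3.** *Under (A1), if $b\to\infty$, then $(\mathbb G_b,\mathbb H_n,\mathbb H_n')$ converges weakly to a triple of independent copies of $\mathbb G$.*

*Proof.* We apply the convergence criterion on three disjoint copies of $\mathcal F$. Given $a>0$, (A1) and the criterion provide a partition $\Pi$ of $\mathcal F$ such that $\|\cdot\|_\Pi$ satisfies the hypothesis of Lemma 1. By Lemmas 1 and 2, each of the three processes has $\limsup_nE^*\|\cdot\|_\Pi\le24a$. Since $a$ is arbitrary, Markov's inequality gives the partition condition.

For the finite-dimensional distributions, let $f$ lie in the linear span of $\mathcal F$. Given the data, $\mathbb H_nf$ is $n^{-1/2}$ times a sum of $n$ centered i.i.d. variables, whose variance $\mathbb P_b(f-\mathbb P_bf)^2$ tends almost surely to $\operatorname{Var}_Pf$. For each integer $K>|Pf|$ and each $\varepsilon>0$, almost surely for large $n$,

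$$
\mathbb P_b\big[(f-\mathbb P_bf)^21\{|f-\mathbb P_bf|>\varepsilon\sqrt n\}\big]
\le4\,\mathbb P_b\big[f^21\{|f|>K\}\big]\to4P\big[f^21\{|f|>K\}\big].
$$

Letting $K\to\infty$ verifies Lindeberg's condition. Hence, almost surely,

$$
\chi_n(f):=E[e^{i\mathbb H_nf}\mid X_1,\ldots,X_b]\to e^{-\operatorname{Var}_P(f)/2}.
$$

For $f_0,f_1,f_2$ in the span, conditional independence, bounded convergence and the central limit theorem for $\mathbb G_bf_0$ yield

$$
Ee^{i(\mathbb G_bf_0+\mathbb H_nf_1+\mathbb H_n'f_2)}
=E\big[e^{i\mathbb G_bf_0}\chi_n(f_1)\chi_n(f_2)\big]
\to\prod_{l=0}^2e^{-\operatorname{Var}_P(f_l)/2}.
$$

This identifies the limit. ∎

### A.2. Proof of Theorem 1

*Step 1: applying the estimator.* Define

$$
\Delta_n(g,h)=\sqrt n\,\big[\theta(P+g/\sqrt b+h/\sqrt n)-\theta(P+g/\sqrt b)\big]
$$

wherever both terms are defined. We claim that, along any subsequence,

$$
g_n\to g\in D_0,\quad h_n\to h\in D_0\quad\Longrightarrow\quad\Delta_n(g_n,h_n)\to\theta'(h). \tag{5}
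$$

Under (ii), this is (2) with centers $P+g_n/\sqrt b$. Under (i), every subsequence has a further subsequence on which $\rho_n=\sqrt{b/n}\to\rho>0$. Applying (A2) with step $b^{-1/2}$ to the directions $g_n+\rho_nh_n$ and $g_n$ gives

$$
\Delta_n(g_n,h_n)\to\rho^{-1}\big[\theta'(g+\rho h)-\theta'(g)\big]=\theta'(h).
$$

This proves (5), which is our only use of (i) or (ii).

Put $T_n=\Delta_n(\mathbb G_b,\mathbb H_n)$ and $T_n'=\Delta_n(\mathbb G_b,\mathbb H_n')$. By Lemma 3, (5) and the extended continuous mapping theorem,

$$
(T_n,T_n')\rightsquigarrow L\otimes L. \tag{6}
$$

The same theorem applied to $\Delta_n(0,\mathbb G_n)$ gives $Q_n(P)\rightsquigarrow L$, so $\xi(Q_n(P))\to\xi(L)$.

*Step 2: one subset.* Given the data, $T_n$ and $T_n'$ are independent with the finitely supported law $\hat Q_n=Q_n(\mathbb P_b)$. Let $u:\Theta\to\mathbb R$ be bounded and continuous with $Lu=0$. Then $(\hat Q_nu)^2$ is the average of $u(T_n)u(T_n')$ over the finitely many values of $(M,M')$, weighted by their probabilities. Subadditivity of outer expectation and (6) give

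$$
E^*(\hat Q_nu)^2\le E^*\big[u(T_n)u(T_n')\big]\to(Lu)^2=0.
$$

Every weak neighborhood of $L$ contains a set $\{Q:|Qu_1|<\eta,\ldots,|Qu_r|<\eta\}$ defined by finitely many such functions. Thus the outer probability that $\hat Q_n$ lies outside the neighborhood tends to zero, and (A3) gives

$$
\xi(Q_n(\mathbb P_b))\xrightarrow{P}\xi(L). \tag{7}
$$

*Step 3: averaging.* For each value of the index sets, subset $j$ is an i.i.d. sample of size $b$. So (7) holds for each $\xi_{n,j}$, which proves (1) for fixed $s$. Under uniform integrability, (7) also holds in outer mean, and for any $s=s(n)$,

$$
E^*\Big\|\frac1s\sum_{j=1}^s\xi_{n,j}-\xi(L)\Big\|\le E^*\|\xi_{n,1}-\xi(L)\|\to0.
$$

This proves (1) in that case as well. ∎

*Proof of Corollary 1.* Statement (7) for the sequence $b(n)=n$, which satisfies (i), says that $\xi(Q_k(\mathbb P_k))\xrightarrow{P}\xi(L)$ as $k\to\infty$. Take $k=b$ and average as in Step 3. ∎

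## Appendix B. Proofs of the Propositions

In both proofs, $\mathcal F$ consists of the identity function on $\mathbb R$. A distribution is therefore represented by its mean, and $\theta$ is a function of one real variable. The Donsker and measurability conditions are immediate.

### B.1. Proof of Proposition 1

Take $P=N(0,1)$ and $\xi(Q)=\int\min(|x|,1)\,dQ(x)$. Choose $n_2<n_3<\cdots$ so that $b_k=b(n_k)$ satisfies $n_k\ge k^6b_k$ and $b_{k+1}>(k+1)^4b_k$. Put

$$
d_k=\frac1{k^2\sqrt{b_k}},\qquad U_k=\{x:k\le|x|/d_k\le k^3\}.
$$

The growth of $b_k$ makes the sets $U_k$ disjoint. Define $\theta(x)=d_k\lfloor x/d_k\rfloor$ on $U_k$, and $\theta(x)=x$ elsewhere. On $U_k$ we have $|\theta(x)-x|\le d_k\le|x|/k$, and each $U_k$ is bounded away from zero. Hence $\theta$ is differentiable at $0$ with derivative $1$, and $\xi(Q_n(P))\to\xi(N(0,1))>0$.

At $n=n_k$, let $Y$ and $\hat Y$ be the subset mean and the resample mean, each divided by $d_k$. Then $Y\sim N(0,k^4)$ and $E(\hat Y-Y)^2\le k^4b_k/n_k\le k^{-2}$. Each of the following therefore has probability tending to one:

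- $k<|Y|<k^3$;
- $Y$ is farther than $k^{-1/2}$ from every integer, since its fractional part has density at most $2$;
- $|\hat Y-Y|<k^{-1/2}$, by Chebyshev's inequality.

When all three hold, both means lie in $U_k$ and round to the same point, so $\theta$ takes the same value at both. Thus $E\xi_{n_k,j}\to0$. The BLB average is nonnegative and has this same expectation for every $s$, so (1) fails along $n_k$. ∎

### B.2. Proof of Proposition 2

Let $P$ be Bernoulli$(\frac12)$ and $\theta(x)=1\{x>\frac34\}$. Since $\theta$ is constant near $\frac12$, (ii) holds and $L=\delta_0$. Define

$$
\tau(Q)=10\int_{0.7}^{0.8}Q^{-1}(u)\,du,
$$

where $Q^{-1}$ is the quantile function. Under weak convergence, quantile functions converge almost everywhere and boundedly on $[0.7,0.8]$, so $\tau$ is weakly continuous.

Call a subset *critical* if its mean is exactly $\frac34$. For such a subset, $Q_n(\mathbb P^{(j)}_{n,b})$ is supported on $\{0,\sqrt n\}$, and both masses tend to $\frac12$. Its $\tau$-value is therefore $\sqrt n$ for large $n$.

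For the first assertion, take $\xi=\tau$. For $b$ a positive multiple of $4$, let $p_b$ be the probability that a sample of size $b$ is critical. Then $p_b\le e^{-b/8}$ by Hoeffding's inequality, and $p_{b+4}\ge p_bp_4=p_b/4$. Let $b(n)$ be the least such $b$ with $\sqrt n\,p_b\le1$. It follows that $b\to\infty$, $b=O(\log n)$, and $\sqrt n\,p_b>\frac14$ for large $n$.

A noncritical subset has mean at least $1/b$ away from $\frac34$, so resampling changes $\theta$ with probability at most $b^2/(4n)\to0$. Consequently, for large $n$,

$$
\xi_{n,j}=\sqrt n\,1\{\text{subset }j\text{ is critical}\},\qquad
\tfrac14<E\xi_{n,j}\le1,\qquad\operatorname{Var}\xi_{n,j}\le\sqrt n.
$$

Take $s=\lfloor n/b\rfloor$. Conditioning on the index sets does not change these means or variances, and makes terms from disjoint subsets independent. Under either sampling scheme, two subsets overlap with probability at most $b^2/n$. The variance of the BLB average is thus at most $\sqrt n\,(1/s+b^2/n)\to0$. Its mean exceeds $\frac14$, whereas $\xi(Q_n(P))\to0$, so (1) fails.

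For the second assertion, take $\xi=\exp(2\tau^2)$, $b=4\lfloor n/8\rfloor$, and $s=3^n$ independent subsets. Each $\xi_{n,j}$ takes finitely many values and so has finite mean. With probability tending to one, the data contain at least $3b/4$ ones and $b/4$ zeros. Given such data, each subset is critical with probability at least $2^{-n}$, so some subset is critical with probability at least $1-\exp(-(3/2)^n)$. The BLB average is then at least $e^{2n}/3^n\to\infty$, whereas $\xi(Q_n(P))\to1$. ∎
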